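# A Square-Root Law for Inconsistent Sum-Product Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A complete and consistent sum-product network (SPN) computes its partition function exactly. Without consistency it returns an upper bound, too large by some factor $K$. We ask how much compactness this error can buy, and determine the answer up to a constant in the exponent. Every polynomial-size complete SPN over $n$ Boolean variables is within total variation distance $\epsilon$ of a complete and decomposable SPN of size $\exp(O(\sqrt{n\log(K/\epsilon)}))$. This is optimal in $n$, $K$ and $\epsilon$ simultaneously, even for networks of linear size. For constant $K$ there is a sharp threshold: error $1-1/K$ is attainable in quasi-polynomial size, but any smaller constant error can require size $\exp(\Omega(\sqrt n))$. Completeness obeys no such law, since a consistent network that underestimates by a factor of two can require size $\exp(\Omega(n))$.

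## 1 INTRODUCTION

Sum-product networks are useful because one bottom-up pass returns the partition function or any probability of evidence. Poon and Domingos [14] guarantee this with two conditions, *completeness* and *consistency*. They also note that each condition fails in a definite direction. A complete network can only overestimate, and a consistent one can only underestimate. They propose such networks for approximate inference, but later theory has concentrated on networks that are exact [12, 13].

Suppose, then, that a complete SPN overestimates its partition function by a modest factor $K$. It is still a usable model, since it gives likelihoods to within $\log_2 K$ bits. Is its distribution close to that of a small network satisfying both conditions? If not, *how large must such a network be?*

For polynomial-size SPNs over $n$ variables and error $\epsilon$, we show that the worst-case answer is

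$$\exp\Big(\Theta\big(\sqrt{n\log(K/\epsilon)}\big)\Big).$$

Thus one bit of error in the partition function can be worth a factor of $2^{\Theta(\sqrt n)}$ in size, and it is never worth more. The upper bound places no restriction on depth, on degree, or on the number of inconsistent nodes. The lower bound holds for networks of linear size. A variant of it holds for networks that approximate *every* probability of evidence within a constant factor, so inconsistent SPNs have a provable advantage for approximate inference.

## 2 INCONSISTENT SUM-PRODUCT NETWORKS

We work with Boolean variables $X_1,\dots,X_n$, $n\ge2$, and call their indicators $x_i,\bar x_i$ *literals*. As in [14], an SPN is a rooted acyclic graph with literals at the leaves. Its other nodes are products, or sums with non-negative weights. Its size is its number of edges, and the *scope* $\mathrm{sc}(v)$ of a node is the set of variables below it. An SPN is

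- *complete* if the children of each sum have equal scopes;
- *consistent* if no product has $x_i$ below one child and $\bar x_i$ below another;
- *decomposable* if the children of each product have disjoint scopes.

For evidence $e$, let $S(e)$ be the value of the root when the literals contradicted by $e$ are 0 and the others are 1. We write $S(x)$ for a full assignment $x$ and $S(*)$ for empty evidence. Put $\Phi_S(e)=\sum_{x\in e}S(x)$, $Z_S=\sum_xS(x)$ and $P_S(x)=S(x)/Z_S$. We assume that $Z_S>0$ and that the root's scope contains all the variables.

**Definition 1** *The* overcount *of a complete SPN $S$ is $S(\ast)/Z_S$. An* $\epsilon$-repair *of an SPN $S$ is a complete and consistent SPN $T$ such that $P_T$ is within total variation distance $\epsilon$ of $P_S$.*

In a complete SPN, every monomial in the expansion of a node mentions exactly the variables in the node's scope. The total weight of the root's monomials is $S(*)$, and those containing no pair $x_i,\bar x_i$ have total weight $Z_S$. Hence the overcount is at least 1, and it equals 1 for consistent networks.

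For example, let $\Gamma$ be a graph on $\{1,\dots,n\}$, and let $\mu$ make each variable 1 independently with probability $p$. Put $g_0=1$ and

$$g_j=(1-p)\,\bar x_j\,g_{j-1}+p\,x_j\,g_{j-1}\prod_{i<j,\ ij\in\Gamma}\bar x_i. \tag{1}$$

Then $S=g_n$ is complete and $S(*)=1$. We have $S(x)=\mu(x)$ if $x$ is an independent set of $\Gamma$, and $S(x)=0$ otherwise. This network writes the variables one at a time and occasionally checks earlier ones. We first put every complete SPN in a similar form.

**Definition 2** *A* program *of length $r$ and width $w$ has layers $U_0,\dots,U_r$ of at most $w$ states each. Every state $u$ has a set $W(u)$ of variables. The layers $U_0$ and $U_r$ have one state each, whose sets are empty and full respectively. A* move *at step $j$ goes from some $u\in U_{j-1}$ to some $u'\in U_j$ with $W(u)\subseteq W(u')$. It* writes *an assignment to $W(u')\setminus W(u)$,* checks *a set of literals over $W(u')$, and has a non-negative weight.*

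A *run* is a sequence of $r$ moves with matching states, and its weight is the product of their weights. It is *good* if the assignment it writes satisfies every literal it checks. A program *implements* $S$ if its runs have total weight $S(*)$ and, for each $x$, its good runs that write $x$ have total weight $S(x)$.

**Lemma 1** *Let $S$ be complete and of size $s$, and let $b\le n$ and $r$ be positive integers with $rb\ge n$. Then $S$ is implemented by a program of length $r$ and width $s^{O(\log(2n/b))}$ in which each move writes at most $2b$ variables.*

*Proof.* Make all products binary. For a node $v$ and a set $A\subseteq\mathrm{sc}(v)$ we build an acyclic graph $\mathcal D(v,A)$ with a source and a sink. Its edges are labeled by non-negative polynomials over $\mathrm{sc}(v)$. Its vertices carry sets $W\subseteq A$, equal to $\emptyset$ at the source and $A$ at the sink. It has two properties:

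1. The sum over source-sink paths of the product of the labels is the polynomial of $v$.
2. Along an edge $(u,u')$, the set $W$ grows by at most $b$ variables. Each monomial of the label mentions all of them, and mentions no variable of $A\setminus W(u')$.

Take a source, and one vertex for each node $z$ at or below $v$, with $W(z)=A\cap\mathrm{sc}(z)$. The sink is $v$. If $|W(z)|\le b$, join the source to $z$ by an edge labeled with the polynomial of $z$. Otherwise, if $z$ is a sum, join its children to it by edges labeled with their weights. By completeness, $W$ is constant along these edges.

In the remaining case $z$ is a product, with children $z_1,z_2$ such that $|W(z_1)|\ge|W(z_2)|$. Let $A'=W(z_2)\setminus W(z_1)$. Join $z_1$ to $z$ by a fresh copy of $\mathcal D(z_2,A')$, adding $W(z_1)$ to all its sets. Both properties follow by induction. Since $|A'|\le|A|/2$ and the recursion stops when $|A|\le b$, the graph for the root and all $n$ variables has $s^{O(\log(2n/b))}$ vertices.

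Cut each source-sink path of this graph into $r$ possibly empty pieces. For $j<r$, piece $j$ ends at its first vertex with $|W|\ge\min(jb,n)$. Each piece adds at most $2b$ variables, and any pieces with matching ends concatenate to a path that is cut in the same way. Expand the product of the labels on each piece. Each monomial gives a move that writes one of its literals for every new variable and checks its remaining literals. A run is good exactly when the product of its monomials contains no pair $x_i,\bar x_i$. □

**Theorem 1** *A complete SPN of size $s$ and overcount at most $K$ has a decomposable $(1-1/K)$-repair of size $s^{O(\log n)}$.*

*Proof.* Apply Lemma 1 with $b=1$ and $r=n$, and ignore the checks. The total weight $T(x)$ of the runs that write $x$ is computed by a complete and decomposable SPN, with a sum node of scope $W(u)$ for each state $u$. (Here and below, constant nodes are absorbed into the weights.) Since $T(x)\ge S(x)$ and $Z_T=S(*)$, we have $P_T\ge P_S/K$ pointwise. □

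This repair is crude, but Section 5 shows that for constant $K$ its error cannot in general be improved by any network of size $\exp(o(\sqrt n))$.

## 3 INCONSISTENT NETWORKS AND OTHER MODELS

The closest result on SPNs is due to Peharz et al. [13], who convert complete and consistent networks into decomposable ones at polynomial cost (see also [12]). This is the case $K=1$. We know of no earlier simulation for $K>1$.

Martens and Medabalimi [12] prove exponential lower bounds for decomposable SPNs by writing them as short sums of products, and our lower bound starts the same way. Bova et al. [4] use expanders to show that decomposable circuits need exponential size to capture supports like that of (1) exactly. Such arguments do not apply to approximation, because nearly all of that support has negligible probability when $p$ is small.

Complete SPNs compactly represent all pairwise Markov networks. Write one as $\mu(x)\prod_{i<j}\psi_{ij}(x_i,x_j)$, with $\mu$ a product distribution and $0\le\psi_{ij}\le1$, and let $Z$ be its partition function. Once $X_j$ is fixed, $\psi_{ij}$ has the form $\alpha+\beta\ell$ for a literal $\ell$ of $X_i$, where $\alpha,\beta\ge0$ and $\alpha+\beta\le1$. A node $g$ whose scope contains $X_i$ is multiplied by this factor through the complete sum $\alpha g+\beta g\ell$. Proceeding as in (1) gives size $O(n^2)$ and overcount at most $1/Z$. Theorem 2 below therefore approximates any such model by a decomposable SPN of size $\exp(O(\sqrt{n\log(1/(Z\epsilon))}))$, whatever its treewidth.

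The square root has a precedent in communication complexity. Babai, Frankl and Simon [1] showed that set disjointness costs about $\sqrt n$ bits when the two inputs are independent. Bottesch, Gavinsky and Klauck [3] removed a logarithmic factor and obtained $\Theta(\sqrt{n(k+1)})$ for inputs with mutual information $k$ (see also [9]). Hunter et al. [8] proved that two set families with a fraction $\delta$ of disjoint pairs contain a fully disjoint rectangle of relative size $2^{-O(\sqrt{n\log(1/\delta)})}$.

In our setting, these results concern a single product node. Their rectangles need not have small circuits, whereas we must reproduce probabilities at every node of a deep network. We do so with rectangles of a special form that is preserved under recursion. The other ingredients we borrow are the halving in Lemma 1, which goes back to Hyafil [10], the random sets of Håstad and Wigderson [7], and the recursive random splitting known as divide-and-color [2, 11].

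## 4 REPAIRING INCONSISTENT NETWORKS

We will cut a program into pieces and send a random message certifying that the pieces agree. Given the message, the pieces are independent and become the children of a product node. A sum node then ranges over a sample of the messages.

The difficulty is that a message may depend on whether a piece *ever* checks some literal. This cannot be expressed by reweighting single moves, so we carry it through the recursion explicitly.

**Definition 3** *A* segment *$G$ of a program consists of an interval of steps, a fixed state at each end, non-negative weights for the moves in the interval, and a set of* tokens. *A token is a literal $\ell$ of a variable written before the interval, together with a* discount *$a_\ell\in[0,1]$. The weight $\mathrm{wt}_G(\tau)$ of a run $\tau$ of the segment is the product of its move weights and of the discounts of the tokens it never checks. Its* load *is the number of tokens it checks.*

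All runs of a segment write the same variables. A run of a segment is *good* if its checks on these variables are satisfied. Let $G(x)$ be the weight of the good runs that write $x$. A *random run* is drawn from all runs, good or not, in proportion to weight.

**Definition 4** *A* query *on $G$ responds to a run $\tau$ by sending a message $\omega$ with probability $\kappa(\omega|\tau)$, and aborts with the remaining probability. Each message determines consecutive segments $G_1^\omega,G_2^\omega,\dots$ that partition the interval of $G$. Writing $\tau_i$ for the corresponding parts of $\tau$, we require*

$$\mathrm{wt}_G(\tau)\,\kappa(\omega|\tau)=\prod_i\mathrm{wt}_{G_i^\omega}(\tau_i), \tag{2}$$

*where a part with the wrong end states has weight zero. A good run never aborts, and a run that sends a message is good iff all its parts are good. The query also has a* reference distribution *$\pi$, positive on every message that a run of positive weight can send. The* cost *of a message is $\ln(\kappa(\omega|\tau)/\pi(\omega))$.*

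By (2), conditioned on the message, the parts of a random run are independent random runs of the new segments. Following a query by a query on one of the new segments gives another query. The reference probabilities multiply and the costs add.

**Lemma 2** *Let $G$ be a segment of a program of width $w$. Suppose that it writes at most $n'$ variables and has discounts at most $2/3$. At any gap between its steps, some query splits it into a left and a right segment with discounts at most $1/2$, such that:*

*(a) Each token of $G$ passes to one of the two segments. If it passes to the right, the left part of the run does not check it. The right segment may also receive new tokens.*

*(b) Let $h>0$ and $y=3\sqrt{2n'h}+h$. For a random run, with probability at least $1-e^{-h}$, either the query aborts, or its cost is at most $\ln w+\mathrm{load}+y$ and the right part checks at most $2y$ new tokens.*

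*Proof.* The message has three stages. The first reveals the state at the gap. With a uniform reference distribution, this costs at most $\ln w$.

The second stage sends each token left or right, independently. Consider a token with discount $a$.

- If the left part checks it, it goes left.
- If only the right part checks it, it goes left with probability $a/2$.
- If neither part checks it, it goes left with probability $1/2$.

Multiply these probabilities by the token's factor in the weight. For the message "left," the result is 1 if the left part checks the token and $a/2$ otherwise. This is a left token with discount $a/2$. For "right," the result is 0 if the left part checks it, and otherwise is $1-a/2$ or $a/2$ according as the right part checks it or not. So we give weight zero to the left moves that check it and obtain, up to a constant factor, a right token with discount $a/(2-a)\le1/2$. Constant factors are absorbed into the moves of one step. With fair coins as the reference, unchecked tokens cost nothing and checked tokens cost at most $\ln2$ each.

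The two parts are now independent. The third stage goes through the at most $2n'$ literals $\ell$ of the variables written on the left. Let $\xi$ indicate that the left part falsifies $\ell$, and let $\zeta$ indicate that the right part checks $\ell$. Let $p$ and $q$ be their means given the messages so far. Put $\theta=\sqrt p/(\sqrt p+\sqrt q)$, with $\theta=0$ if $p=q=0$. Send A, B or C with the following probabilities, using the first row as the reference distribution.

| $(\xi,\zeta)$ | A | B | C |
|---|---|---|---|
| $(0,0)$ | $(1-\theta)^2$ | $\theta$ | $\theta(1-\theta)$ |
| $(1,0)$ | $0$ | $1$ | $0$ |
| $(0,1)$ | $(1-\theta)^2$ | $0$ | $\theta(2-\theta)$ |
| $(1,1)$ | $0$ | $0$ | $0$ |

The query aborts exactly when the right part checks a literal that the left part falsifies. The three columns factor as

$$(1-\theta)^2(1-\xi),\qquad(\theta+(1-\theta)\xi)(1-\zeta),\qquad\theta(1-\xi)(1-\theta+\zeta).$$

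A function of $\xi$ is absorbed into the moves that write the variable. The factor $1-\zeta$ gives weight zero to the right moves that check $\ell$. The factor $1-\theta+\zeta$ is, up to a constant, a new token with discount $(1-\theta)/(2-\theta)\le1/2$. Thus (2) holds, the parts remain independent, and (a) is proved.

Let $F$ be the ratio $\kappa/\pi$ for one literal, with $F=0$ on aborting. If $pq=0$, then $F=1$. Otherwise, for $0<\lambda\le1$, the inequality $z^\lambda\le1+\lambda(z-1)$ gives, conditioned on the earlier messages,

$$\mathbb E F^\lambda\le1-pq+\lambda\Big(p\,\frac{1-\theta}{\theta}+q\,\frac{\theta(2-\theta)}{1-\theta}\Big)\le1-pq+3\lambda\sqrt{pq}\le1+\tfrac94\lambda^2.$$

By Markov's inequality, the third stage finishes with cost above $y$ with probability at most $\exp(\frac92\lambda^2n'-\lambda y)$. For $\lambda=\min\{1,\frac23\sqrt{h/(2n')}\}$ this is at most $e^{-h}$. Finally, every message of this stage has $F\ge1$, and $F\ge2$ whenever it creates a token that the right part checks. A cost of at most $y$ therefore allows at most $y/\ln2\le2y$ such tokens. □

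A cut costs about as much as the load. To keep the total cost from growing with the depth of the recursion, we must cut where the load is divided evenly. We find such a place by sampling.

**Lemma 3** *Let $G$ have at most $r$ steps, where $r\ge2$, and discounts at most $1/2$. Let $0<\rho\le1/4$ and $L>0$. There is a query that does not split $G$, creates no tokens, leaves all discounts at most $2/3$, and whose message determines a step $j^\ast$ with the following property. For every run of load at most $L$, with probability at least $1-5e^{-\rho L/24}$, the cost is at most $4n/r^2+6\rho L\ln r$, and at most $3L/4$ tokens of $G$ are first checked on each side of $j^\ast$.*

*Proof.* Reveal each checked token, together with the step of its first check, independently with probability $\rho$. Let $j^*$ be a median of the revealed steps, or any step if there are none.

Suppose $\ell$ is revealed at step $j$. Give weight zero to the earlier moves that check $\ell$ and to the moves at step $j$ that do not, multiply by $\rho$, and drop the token. For an unrevealed token, multiply by $1-\rho$ and replace its discount $a$ by $a/(1-\rho)\le2/3$. This gives (2).

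The reference distribution reveals each token independently with probability $r^{-2}$, at a uniformly random step. There are at most $2n$ tokens, so revealing $m$ of them costs at most $4n/r^2+3m\ln r$. By Chernoff's bound, $m\le2\rho L$ except with probability $e^{-\rho L/3}$.

If the load is at most $3L/4$, we are done. Otherwise, order the checked tokens by first check. The first $\lfloor3L/4\rfloor+1$ of them include more than $\rho L/2$ revealed tokens, except with probability $e^{-\rho L/24}$. The others number fewer than $L/4$ and include fewer than $\rho L/2$ revealed tokens, except with probability $e^{-\rho L/12}$. The median is then no later than the last token of the first group, so at most $3L/4$ tokens are first checked before $j^*$. The other side is symmetric. □

**Theorem 2** *Let $S$ be a complete SPN of size $s$ and overcount at most $K$. Let $0<\epsilon\le1/2$ and $\sqrt{n\ln(K/\epsilon)}\le t\le n$. Then $S$ has a decomposable $\epsilon$-repair of size*

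$$s^{O(\log^2(2n/t))}\,e^{O(t)}.$$

*Proof.* Put $k=t^2/n\ge\ln2$ and $\delta=e^{-k}\le\epsilon/K$. Let $D=\lceil\log_2(2n/t)\rceil$, $r=2^D$ and $b=\lceil n/r\rceil$. Then $t=\Theta(k2^D)$, $b=O(t)$ and $br\le5n$. Lemma 1 gives a program of length $r$ and width $w=s^{O(D)}$. We regard it as a segment of depth 0, with no tokens.

For $0\le d<D$, put

$$h_d=k+2d+5,\qquad y_d=3\sqrt{20n2^{-d}h_d}+h_d,\qquad L_d=C\,(0.9)^d\,t,\qquad\rho=\frac1{4D}.$$

We have $y_d=O((d+1)2^{-d/2}t)$, $h_d=O(kD)$, $\rho L_d=\Omega(Ck(1.8)^D/D)$ and $4n/r^2\le k$. Hence a large enough absolute constant $C$ ensures that

$$6y_d\le0.15L_d,\qquad\rho L_d\ge24h_d,\qquad4n/r^2\le L_d. \tag{3}$$

*Rounds.* A *round* is the following query on a segment of depth $d$ with at least two steps. Apply Lemma 3 with $L=L_d$. Then use Lemma 2 to cut just before $j^*$, just after $j^*$, and in the middle of the original interval, skipping any cut that is unnecessary. This produces between two and four segments of depth $d+1$.

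We apply rounds recursively until only single steps remain. A segment of depth $d$ has at most $r/2^d$ steps, so it writes at most $10n/2^d$ variables. Rounds occur only at depths $d<D$, and there are at most $4^d$ of them at depth $d$.

Suppose a round begins with load at most $L_d$, does not abort, and avoids the exceptional events of Lemmas 2 and 3, where we take $h=h_d$. It creates at most $6y_d$ checked tokens, so all loads during the round are at most $2L_d$. By (3), its cost is at most

$$\Lambda_d=3\ln w+9L_d.$$

By Lemma 2(a), an original token that contributes to the load of a resulting segment is first checked in that segment. Every resulting segment with at least two steps lies on one side of $j^*$. Its load is therefore at most $3L_d/4+6y_d\le0.9L_d$, as required at the next depth.

Call a round *expensive* if its cost exceeds $\Lambda_d$. Given the messages of its ancestors, each round acts on a random run of its segment. Its exceptional events therefore have probability at most $8e^{-h_d}$. For a random run of the whole program, it follows that

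$$\Pr[\text{the run is good and some round is expensive}]\le\sum_{d\ge0}4^d\cdot8e^{-h_d}\le\delta/4. \tag{4}$$

*The network.* Let $M_d=\lceil4r^2e^{\Lambda_d}/\delta^2\rceil$. Let $T$ be the output of Algorithm 1 on the whole program, with fresh randomness in every call. A message that no run of positive weight can send contributes zero.

> **Algorithm 1** Repair$(G,d)$
> **if** $G$ has one step **then return** a sum of monomials tabulating $G(x)$
> **for** $\nu=1,\dots,M_d$ **do**
> &emsp;draw $\omega_\nu$ from the reference distribution $\pi$ of the round on $G$
> &emsp;$T_\nu\leftarrow\prod_i\text{Repair}(G_i^{\omega_\nu},d+1)$
> **return** $\sum_\nu T_\nu/(M_d\,\pi(\omega_\nu))$

The end states of a segment fix the variables it writes, and consecutive segments write disjoint sets. Hence $T$ is complete and decomposable. Its size is

$$O(b4^b)\prod_{d<D}O(M_d)=w^{3D}\exp\big(O(t+D^2+kD)\big)=s^{O(D^2)}e^{O(t)}.$$

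*The error.* By (2) and induction, the output on $G$ has value $\sum_\tau\mathrm{wt}_G(\tau)Y_G(\tau)$ at $x$, where $\tau$ ranges over the good runs that write $x$. Here $Y_G=1$ for a single step, and otherwise

$$Y_G(\tau)=\frac1{M_d}\sum_\nu\frac{\kappa(\omega_\nu|\tau)}{\pi(\omega_\nu)}\prod_iY_{G_i^{\omega_\nu}}(\tau_i).$$

Fix a good run $\tau$ of positive weight. It never aborts, so $\mathbb EY=1$. Define $Y'$ by the same recursion, omitting at each depth $d$ the terms of cost above $\Lambda_d$. Then $0\le Y'\le Y$, and $1-\mathbb EY'$ is the probability, given $\tau$, that some round is expensive.

We claim that $\mathbb E|Y'-\mathbb EY'|\le(m-1)\delta/(2r)$ for a segment of $m$ steps. For $m=1$ this is trivial. For $m\ge2$, replace the recursive factors by their means, one at a time. Given the message, they are independent and have means at most 1. There are at least two of them, and $\mathbb E[\kappa/\pi]\le1$, so by induction the expected absolute change is at most $(m-2)\delta/(2r)$. What remains is an average of $M_d$ independent copies of a variable in $[0,e^{\Lambda_d}]$ with mean at most 1. Its standard deviation is at most $\sqrt{e^{\Lambda_d}/M_d}\le\delta/(2r)$, which proves the claim.

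Thus $\mathbb E|Y-1|\le\delta/2+2(1-\mathbb EY')$. Summing over good runs and using (4),

$$\mathbb E\sum_x|T(x)-S(x)|\le\delta\,S(*)\le\epsilon Z_S.$$

Fix an outcome satisfying this bound. Then $|Z_T-Z_S|\le\epsilon Z_S$ as well, so the normalized distributions are within distance $\epsilon$. □

Taking $t$ to be a small multiple of $n$ transfers lower bounds to inconsistent networks. If approximating a distribution to constant error requires complete and decomposable SPNs of size $e^{\Omega(n)}$, then every complete SPN for it has either size or overcount $e^{\Omega(n)}$.

## 5 LOWER BOUNDS

We now show that the example (1) is already as hard to repair as possible. Under $\mu$, some edge of $\Gamma$ has both ends equal to 1 with probability about $1-1/K$. We prove that a small consistent network can avoid these collisions only by producing assignments that are atypical for $\mu$.

**Lemma 4** *Let $0<\eta<1$ and $n\ge4/\eta$. The distribution of a complete and consistent SPN of size $s$ is a mixture of $s^{O_\eta(1)}$ distributions. Each is a product over a partition of the variables into at most $\lceil4/\eta\rceil$ parts of size at most $\eta n$.*

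*Proof.* Apply Lemma 1 with $b=\lfloor\eta n/2\rfloor$ and $r=\lceil4/\eta\rceil$. The overcount is 1, so every run of positive weight is good. Conditioned on the sequence of states, the moves are independent. □

**Theorem 3** *For every $0<\gamma<1$ there is a $c>0$ such that the following holds for all large $n$ and all $1<K\le e^{cn}$. There is a complete SPN $S$ of size $O_\gamma(n)$ and overcount at most $K$ such that, for every complete and consistent $T$ of size at most $\exp(c\sqrt{n\ln K})$, some event $\mathcal E$ satisfies*

$$P_S(\mathcal E)\ge1-\gamma,\qquad P_T(\mathcal E)\le1/K+\gamma.$$

*Proof.* If $K\le1+\gamma$, the certain event works, so assume otherwise. Put $\eta=\gamma/10$ and $k=\ln K$.

By Friedman's theorem [5], for every even $\Delta\ge4$ and all large $n$ there is a $\Delta$-regular graph on $n$ vertices with second eigenvalue at most $2\sqrt{\Delta-1}+1$. Fix $\Delta$ so that this is at most $\eta\Delta$, and let $\Gamma$ be such a graph. It has $m=\Delta n/2$ edges. A set $A$ of at most $\eta n$ vertices spans at most $\frac12(\Delta|A|^2/n+\eta\Delta|A|)\le\eta\Delta|A|$ of them.

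Let $S$ be given by (1), with $p$ defined by $(1-p^2)^m=1/K$. Decreasing events are positively correlated under a product measure [6], so $Z_S\ge1/K$. Thus the overcount is at most $K$, and $P_S\le K\mu$. Also $(1-p^2)k\le p^2m\le k$. For small $c$ we therefore have $\Delta p\le\eta$ and $pn\ge\sqrt{nk/\Delta}$, which tends to infinity.

Apply Lemma 4 to $T$, and fix a component $Q$. It has at most $r=\lceil4/\eta\rceil$ parts. Put $C=2r/\eta$ and $\beta=\eta^2/(2rC)$.

*Atypical assignments.* Let $\tilde x_u=x_u$ if the part containing $u$ has at most $2pn$ ones, and let $\tilde x_u=0$ otherwise. Call $u$ *heavy* if $\mathbb E_Q\tilde x_u>Cp$. Since $\sum_u\tilde x_u\le2rpn$, at most $\eta n$ vertices are heavy.

Let $N(v)$ consist of the neighbors $u<v$ that are not heavy and lie in a different part from $v$. At most $2\eta m$ edges lie within parts, and at most $2\eta m$ meet a heavy vertex. Hence $\sum_v|N(v)|\ge(1-4\eta)m$. Let $I_v$ indicate that $x_u=1$ for some $u\in N(v)$. Since $\Delta p\le\eta$, we have $\mathbb E_\mu\sum_vI_v\ge(1-5\eta)pm$.

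Let $B_Q$ be the set of $x$ satisfying at least one of

$$\sum_vx_v>2pn,\qquad\sum_vI_v<(1-6\eta)pm,\qquad Q(x)>e^{\beta^2pn/8}\mu(x).$$

Then $\mu(B_Q)\le e^{-c_1pn}$ for some $c_1=c_1(\gamma)>0$. For the first condition this is Chernoff's bound, and for the third it is Markov's inequality. For the second, greedily divide the sets $N(v)$ into at most $\Delta^2$ classes of pairwise disjoint sets. Within a class the $I_v$ are independent and have total mean at most $pm$. Their sum falls $\eta pm/\Delta^2$ below its mean with probability at most $\exp(-\eta^2pm/(2\Delta^4))$.

*Typical assignments collide.* We claim that

$$Q(x\text{ is an independent set and }x\notin B_Q)\le1/K+\gamma. \tag{5}$$

Let $q_v=Q(X_v=1\mid x_1,\dots,x_{v-1})$ and $f_v=\max(p-q_v,0)$. Both depend only on variables in the part of $v$. We have

$$\sqrt{pq_v}+\sqrt{(1-p)(1-q_v)}\le1-\tfrac12(\sqrt p-\sqrt{q_v})^2\le e^{-f_v^2/(8p)}.$$

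Exposing the variables in order therefore gives

$$\mathbb E_Q\Big[\sqrt{\mu(x)/Q(x)}\ \exp\Big(\sum_vf_v^2/(8p)\Big)\Big]\le1.$$

If $x\notin B_Q$ and $\sum_vf_v>\beta pn$, the bracket is at least $e^{\beta^2pn/16}$ by the Cauchy–Schwarz inequality. For large $n$, this happens with probability at most $\eta$.

Let $\tilde f_v=f_v$ if the sum of $f$ over the part of $v$ is at most $\beta pn$, and let $\tilde f_v=0$ otherwise. Put $J=\sum_v\tilde f_v\sum_{u\in N(v)}\tilde x_u$. Different parts are independent and $N(v)$ contains no heavy vertex, so

$$\mathbb E_QJ\le r\beta pn\cdot\Delta Cp=\eta^2p^2m.$$

Hence $J\le\eta p^2m$ except with probability $\eta$. Outside $B_Q$ and these two exceptional events we have $\tilde x=x$ and $\tilde f=f$, and so

$$H:=\sum_vq_vI_v\ \ge\ p\sum_vI_v-J\ \ge\ (1-7\eta)p^2m\ \ge\ (1-8\eta)k.$$

Both $q_v$ and $I_v$ are determined by the variables before $v$. Since $(1-q)e^q\le1$, it follows that $\mathbb E_Q\big[e^H\prod_v(1-x_vI_v)\big]\le1$. The product equals 1 on independent sets. Those with $H\ge(1-8\eta)k$ therefore have probability at most $K^{-(1-8\eta)}$, which is at most $1/K+8\eta$ by the weighted AM–GM inequality. Adding the two exceptional events proves (5).

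Finally, let $\mathcal E$ consist of the independent sets lying in no $B_Q$. By (5), $P_T(\mathcal E)\le1/K+\gamma$. On the other hand,

$$1-P_S(\mathcal E)\le\exp\big(k+O_\gamma(c\sqrt{nk})-c_1\sqrt{nk/\Delta}\big).$$

Since $k\le\sqrt{cnk}$, this is at most $\gamma$ when $c$ is small and $n$ is large. □

For constant $K$, Theorems 1 and 3 locate the threshold exactly at error $1-1/K$. Below it we obtain the law stated in the introduction.

**Theorem 4** *Fix $a>1$. Let $n$ be large, $K\ge2$, $0<\epsilon\le1/10$ and $K/\epsilon\le2^n$. Over all complete SPNs of size at most $n^a$ and overcount at most $K$, the worst-case size of a smallest $\epsilon$-repair is*

$$\exp\Big(\Theta\big(\sqrt{n\ln(K/\epsilon)}\big)\Big).$$

*The lower bound holds for SPNs of size $O(n)$.*

*Proof.* The upper bound is Theorem 2, since $n^{O(\log^2n)}=e^{O(\sqrt n)}$.

For the lower bound, let $S_1$ be given by Theorem 3 on $n-1$ variables, with $\gamma=1/10$ and overcount at most $K_1=\min\{(K-1)/(4\epsilon),\,e^{c(n-1)}\}$. Then $K_1\ge5/2$ and $\ln K_1=\Omega(\ln(K/\epsilon))$. Put

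$$S=\frac{4\epsilon}{Z_{S_1}}\,x_nS_1+(1-4\epsilon)\prod_{i\le n}\bar x_i.$$

This network is complete, with $Z_S=1$ and $S(*)\le4\epsilon K_1+1\le K$.

An $\epsilon$-repair $T$ has $3\epsilon\le P_T(X_n=1)\le5\epsilon$. Fixing $X_n=1$ in $T$ leaves a complete and consistent SPN on the other variables. If it were as small as in Theorem 3, the event "$X_n=1$ and $\mathcal E$" would have probability at least $3.6\epsilon$ under $P_S$ and at most $5\epsilon(0.4+0.1)=2.5\epsilon$ under $P_T$. The difference exceeds $\epsilon$, a contradiction. □

## 6 INVALID NETWORKS AND APPROXIMATE INFERENCE

The overcount measures the error on only one query. The advantage of inconsistency remains when every query must be answered accurately.

**Theorem 5** *Theorem 3 also holds with $S$ of size $O_\gamma(n^2)$ and with the bound on the overcount replaced by*

$$\Phi_S(e)\le S(e)\le K^5\,\Phi_S(e)\quad\text{for all evidence }e.$$

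*Proof.* If $K\le1+\gamma$, a complete and consistent $S$ will do. Otherwise, add a counter to (1), keeping only the terms that choose the second summand at most $2pn$ times. This conditions $P_S$ on an event containing $\mathcal E$, so the two probability bounds still hold.

Now $S(e)=\mu(\mathcal F)$, where $\mathcal F$ consists of the $x$ that agree with $e$, have at most $2pn$ ones, and have no 1 at a later neighbor of a variable observed to be 1. The measure of the independent sets in $\mathcal F$ is $\Phi_S(e)$. If $\mathcal F$ is empty, both quantities vanish. Otherwise no two observed ones are adjacent, and $\mathcal F$ is closed under changing unobserved ones to zeros.

Expose the unobserved variables under $\mu(\cdot|\mathcal F)$. By this closure, each is 1 with conditional probability at most $p$. At most $2pn\Delta=4pm$ of them have a neighbor known to be 1 when they are exposed. If all of those are 0, then $x$ is independent. This has probability at least $(1-p)^{4pm}\ge e^{-5p^2m}\ge K^{-5}$. □

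For example, take $K=2^{1/5}$. We obtain a polynomial-size SPN that computes every $\Phi_S(e)$ within a factor of two in one pass, while all of its $1/8$-repairs have size $e^{\Omega(\sqrt n)}$.

One might expect the same law for networks that violate completeness instead. It fails there.

**Theorem 6** *For all large $n$, there is a consistent SPN $S$ of size $O(n)$ with $Z_S\le2S(\ast)$ whose $1/4$-repairs all have size $e^{\Omega(n)}$.*

*Proof.* Take $\Gamma$ and $p$ from Theorem 3 on $n-1$ variables, with $\gamma=1/20$ and $K=e^{c(n-1)}$. Decrease $c$ if necessary so that $\alpha=2^\Delta p/(1-p)\le1$. Put

$$S_1=x_n\prod_{ij\in\Gamma}\frac{\bar x_i+\bar x_j}2\ \prod_{i<n}\big(\alpha x_n+(1-\alpha)\bar x_i\big),\qquad S=\frac{S_1}{2Z_{S_1}}+\frac12\prod_{i\le n}\bar x_i.$$

This network is consistent, $Z_S=1$ and $S(*)\ge1/2$. When $X_n=1$, the value of $S_1$ is $(p/(1-p))^j$ on independent sets of size $j$, and 0 elsewhere. So conditioned on $X_n=1$, $P_S$ is the distribution of Theorem 3.

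A $1/4$-repair $T$ has $P_T(X_n=1)>0$. If its size were at most $\exp(c^{3/2}(n-1))$, then as before the event "$X_n=1$ and $\mathcal E$" would have probability at least $0.475$ under $P_S$ and at most $0.05+o(1)$ under $P_T$, a contradiction. □

## 7 CONCLUSION

Consistency is stable at the square-root scale. For polynomial-size networks, $k$ bits of overcount can be removed at size $\exp(O(\sqrt{nk}))$ with small error in the distribution, and this cost is sometimes necessary. Completeness is more fragile: one bit of undercount can already cost $\exp(\Omega(n))$.

Our results concern the size of repairs and not the time needed to find them. It also remains open whether the quasi-polynomial size in Theorem 1 can be made polynomial, and whether allowing negative weights in the repair lowers the exponent $1/2$.
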